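# Unmixing a Fractional Point: A Short Proof of the Günlük–Pochet Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Günlük and Pochet showed that two families of mixed inequalities describe the convex hull of the mixing set. This set has one non-negative continuous variable and any number of unrestricted integer variables with a common positive coefficient. We give a short, self-contained proof of their theorem for arbitrary real data.

Given a point that satisfies the inequalities, we form a vector of running maxima and round it, together with the point, at a common threshold. Every threshold gives a feasible point, and the average of these points is the one we started from. No result from polyhedral theory or submodular optimization is used. The same construction solves the separation problem and accommodates bounds and difference constraints with integer right-hand sides.

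**Keywords:** mixed integer programming, mixing set, mixed integer rounding, convex hull.

## 1 Introduction.

Many cutting planes for mixed-integer programs come from a small set whose convex hull is known. The mixed-integer rounding (MIR) inequality arises in this way from a single constraint (see Nemhauser and Wolsey [9]). When several constraints share their continuous variable, their MIR inequalities can be combined, or "mixed". Günlük and Pochet [4, Theorem 4.5] proved that mixing yields the convex hull of the corresponding set. The result had appeared in a lot-sizing form in Pochet and Wolsey [11], and textbook accounts can be found in [2] and [12].

One way to prove the theorem is to study the valid inequalities. This is the approach of [4]. The coefficients of an arbitrary valid inequality are shown to lie in an auxiliary polyhedron, and the extreme points of that polyhedron are classified by a series of perturbation arguments.

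A second way is through extended formulations (see Miller and Wolsey [7], and Conforti, Di Summa, Eisenbrand and Wolsey [3]). One adds variables that encode the possible values of the continuous variable, obtains integrality from total unimodularity, and then has to project the new variables out.

A third way is through discrete convexity. Kılınç-Karzan, Küçükyavuz and Lee [5] treat binary variables by means of submodularity. For general integer variables, Yu and Küçükyavuz [13] describe the convex hull of the epigraph of an L♮-convex function, show that the mixing set is such an epigraph, and match their inequalities with the mixed ones.

Our objective is a proof that needs none of this machinery. We write each point satisfying the mixed inequalities as an explicit convex combination of feasible points. Apart from telescoping sums and the monotonicity of the floor function, the only tool is the identity

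$$\int_0^1 \lfloor a+t\rfloor\,dt=a\qquad (a\in R). \tag{1}$$

It holds because the integrand equals $\lfloor a\rfloor+1$ on an interval of length $a-\lfloor a\rfloor$, and $\lfloor a\rfloor$ elsewhere. We do not even need to know in advance that the convex hull is closed.

The ingredients have precedents. Rounding at a common threshold underlies the Lovász extension [6] and its counterpart for L♮-convex functions (see Murota [8]). Bertsimas, Teo and Vohra [1] used dependent rounding to prove the integrality of several polyhedra. Our auxiliary vector plays the role of the additional variables in [3]; a binary version is displayed in [10, Section 2.1]. The inequality that this vector selects is the one returned by the separation routine of [4, Section 4.3]. What we add is the observation that, when this one inequality holds, rounding the running maxima kept by the routine proves membership in the convex hull. No integrality theorem, projection or classification of inequalities is then needed.

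We now fix the notation. Let $B>0$ and $\pi^1,\dots,\pi^m$ be real numbers, and let

$$Q=\big\{(s,y)\in R_+\times Z^m\ :\ s+By_i\ge\pi^i\quad\text{for } i=1,\dots,m\big\}.$$

Put $\tau^i=\lceil\pi^i/B\rceil$ and $\gamma^i=\pi^i-(\tau^i-1)B$, and number the constraints so that

$$0=\gamma^0<\gamma^1\le\dots\le\gamma^m\le\gamma^{m+1}=B,$$

where the two outer terms are conventions. For a non-empty set $I=\{i_1<\dots<i_n\}\subseteq\{1,\dots,m\}$, with $i_0=0$, the two *mixed inequalities* are

$$s\ge\sum_{j=1}^n(\gamma^{i_j}-\gamma^{i_{j-1}})(\tau^{i_j}-y_{i_j}), \tag{2}$$

$$s\ge\sum_{j=1}^n(\gamma^{i_j}-\gamma^{i_{j-1}})(\tau^{i_j}-y_{i_j})+(B-\gamma^{i_n})(\tau^{i_1}-y_{i_1}-1). \tag{3}$$

We count $s\ge0$ as the inequality (2) for $I=\emptyset$.

Section 2 shows that these inequalities are valid, and Section 3 shows that they suffice. The whole proof consists of Theorem 2.1, Lemma 3.1 and Theorem 3.2. Section 4 applies the same argument in the presence of side constraints.

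## 2 Validity of the Mixed Inequalities.

The substitution $h_i=\tau^i-y_i$ is affine and maps $Z^m$ onto itself, so we may describe points by $(s,h)$. The constraints of $Q$ become $s\ge0$, $h\in Z^m$ and

$$s\ge\gamma^i+B(h_i-1)\qquad\text{for } i=1,\dots,m. \tag{4}$$

The mixed inequalities take the common form

$$s\ge\sum_{j=1}^n(\gamma^{i_j}-\gamma^{i_{j-1}})\,h_{i_j}+(B-\gamma^{i_n})\,c, \tag{5}$$

with $c=0$ for (2) and $c=h_{i_1}-1$ for (3).

**Theorem 2.1** ([4]) *The mixed inequalities are valid for $Q$.*

**Proof.** Let $(s,h)\in Q$ and write $s=kB+r$ with $k\in Z_+$ and $0\le r<B$. By (4), the integer $h_i$ is at most $k+1+(r-\gamma^i)/B$. Hence $h_i\le k+1$ for every $i$, and $h_i\le k$ if $\gamma^i>r$. In particular, $c\le k$ for both choices of $c$.

The coefficients on the right-hand side of (5) are non-negative and add up to $B$. Those of the $h_{i_j}$ with $\gamma^{i_j}\le r$ telescope to at most $r$. The right-hand side is therefore at most $kB+r=s$. ∎

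## 3 The Convex Hull.

### 3.1 Running Maxima.

Given $h\in R^m$, define $u\in R^{m+1}$ by

$$u_{m+1}=\max\{0,\,h_1-1,\dots,h_m-1\},\qquad u_i=\max\{h_i,u_{i+1}\}\quad\text{for } i=m,\dots,1.$$

By construction,

$$u_{m+1}+1\ge u_1\ge\dots\ge u_{m+1}\ge0\qquad\text{and}\qquad u_i\ge h_i\quad\text{for } i\le m. \tag{6}$$

For $v\in R^{m+1}$, let

$$L(v)=\sum_{i=1}^{m+1}(\gamma^i-\gamma^{i-1})\,v_i.$$

**Lemma 3.1** *$L(u)$ is the value at $h$ of the right-hand side of a mixed inequality.*

**Proof.** Take $I=\{i\le m: u_i>u_{i+1}\}=\{i_1<\dots<i_n\}$. Then $u_i=h_{i_j}$ for $i_{j-1}<i\le i_j$, and $u_i=u_{m+1}$ for $i>i_n$. Collecting terms turns $L(u)$ into the right-hand side of (5) with $c=u_{m+1}$.

If $u_{m+1}=0$, this is (2). Otherwise $u_1=\max_i h_i=u_{m+1}+1$. Then $I\ne\emptyset$ and $c=u_1-1=h_{i_1}-1$, which gives (3). ∎

### 3.2 Rounding at a Common Threshold.

**Theorem 3.2** (Günlük and Pochet [4])

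$$conv(Q)=\big\{(s,y)\in R_+\times R^m\ :\ \text{(2) and (3) hold for all non-empty } I\subseteq\{1,\dots,m\}\big\}.$$

**Proof.** Theorem 2.1 gives one inclusion. Conversely, let $(s,h)$ satisfy the mixed inequalities, so that $s\ge L(u)$ by Lemma 3.1. For $t\in[0,1)$, put

$$h_i(t)=\lfloor h_i+t\rfloor,\qquad u_i(t)=\lfloor u_i+t\rfloor,\qquad s(t)=L(u(t))+s-L(u).$$

The map $a\mapsto\lfloor a+t\rfloor$ is non-decreasing, fixes $0$, and commutes with adding $1$. So (6) also holds for $h(t)$ and $u(t)$, and in particular $s(t)\ge L(u(t))\ge0$.

Fix $i\le m$. By (6), the first $i$ entries of $u(t)$ are at least $h_i(t)$, and the others are at least $h_i(t)-1$. Their weights in $L$ add up to $\gamma^i$ and $B-\gamma^i$, respectively. Therefore

$$s(t)\ \ge\ L(u(t))\ \ge\ \gamma^i h_i(t)+(B-\gamma^i)(h_i(t)-1)\ =\ \gamma^i+B(h_i(t)-1).$$

This is (4), so $(s(t),h(t))\in Q$ for every $t$. By (1) and the linearity of $L$,

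$$(s,h)=\int_0^1\big(s(t),h(t)\big)\,dt.$$

The integrand is a step function with finitely many values, so this is a convex combination of points of $Q$. ∎

Each entry of $u$ is $0$, some $h_i$, or some $h_i-1$. The integrand can therefore change only when some $h_i+t$ reaches an integer, and the combination uses at most $m+1$ points.

**Example 3.3** *Let $B=10$ and $\pi=(13,5,28)$, so that $\tau=(2,1,3)$ and $\gamma=(3,5,8)$. For $y=(0.4,\,0.2,\,1.9)$ we find*

$$h=(1.6,\,0.8,\,1.1),\qquad u=(1.6,\,1.1,\,1.1,\,0.6),\qquad L(u)=11.5.$$

*Lemma 3.1 selects inequality (3) with $I=\{1,3\}$, namely*

$$s\ge3(2-y_1)+5(3-y_3)+2(1-y_1).$$

*It cuts off $(s,y)$ whenever $s<11.5$. For $s=11.5$, rounding gives the following points of $Q$, where $y(t)=\tau-h(t)$.*

| $t$ | weight | $u(t)$ | $s(t)$ | $y(t)$ |
|---|---|---|---|---|
| $[0,\,0.2)$ | 0.2 | $(1,1,1,0)$ | 8 | $(1,1,2)$ |
| $[0.2,\,0.4)$ | 0.2 | $(1,1,1,0)$ | 8 | $(1,0,2)$ |
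| $[0.4,\,0.9)$ | 0.5 | $(2,1,1,1)$ | 13 | $(0,0,2)$ |
| $[0.9,\,1)$ | 0.1 | $(2,2,2,1)$ | 18 | $(0,0,1)$ |

*Their weighted average is $(11.5,\,y)$.*

### 3.3 Separation.

The rounding argument used only the inequality $s\ge L(u)$. Hence $(L(u),h)\in conv(Q)$ for every $h\in R^m$. By Theorem 2.1, no mixed inequality has a right-hand side larger than $L(u)$ at $h$, and by Lemma 3.1 this value is attained. We thus recover the correctness of the separation routine in [4].

**Corollary 3.4** *A point $(s,h)$ belongs to $conv(Q)$ if and only if $s\ge L(u)$. If it does not, the inequality of Lemma 3.1 is a most violated mixed inequality. Once the $\gamma^i$ are sorted, this inequality is found in $O(m)$ operations.*

## 4 Variations.

In the original variables, the rounded point is

$$y_i(t)=\tau^i-\lfloor\tau^i-y_i+t\rfloor=\lceil y_i-t\rceil.$$

It depends on neither $B$ nor $\pi$, so one rounding serves several mixing sets at once. Results of the following kind are known (see [7] and [13]). We include this one because it takes almost no further work.

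**Corollary 4.1** *Let $Q_1,\dots,Q_K$ be sets of the form $Q$ in the same integer variables $y$, each with its own continuous variable $s_k$ and its own data $B_k>0$ and $\pi_k\in R^m$. Let $D\subseteq R^m$ be defined by constraints of the forms $y_i\ge a$, $y_i\le a$ and $y_i-y_j\le a$, with integer right-hand sides. Then the convex hull of*

$$\{(s_1,\dots,s_K,y)\ :\ y\in D,\ (s_k,y)\in Q_k\text{ for all }k\}$$

*is described by $y\in D$ and the mixed inequalities of the sets $Q_k$, including $s_k\ge0$.*

**Proof.** Validity follows from Theorem 2.1. Given a point satisfying the description, apply the proof of Theorem 3.2 to each $(s_k,y)$. This gives points $(s_k(t),y(t))\in Q_k$ with the same $y(t)$ for all $k$.

The map $x\mapsto\lceil x-t\rceil$ is non-decreasing, fixes the integers, and commutes with integer translations. Hence $y(t)\in D$. Averaging over $t$ returns the given point. ∎

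Taking $K=1$ and $D=R^m_+$ gives $conv(Q\cap R_+^{m+1})=conv(Q)\cap R_+^{m+1}$, the non-negative version of the theorem noted in [4].

## 5 Conclusion.

One vector of running maxima settles whether a point lies in the convex hull of the mixing set. Its strict descents select a mixed inequality. If the point satisfies that inequality, the roundings of the vector express the point as a convex combination of feasible points. The argument uses the common coefficient $B$ when it splits the weights of $L$ into $\gamma^i$ and $B-\gamma^i$. It does not cover constraints that share a continuous variable but have different coefficients $B^i$.
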